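# The price of discarding rare predictors in an ultra-high-dimensional naïve Bayes model

Claude

*Autonomous unpublished manuscript*

Rare words are routinely deleted before a naïve Bayes classifier is tested or trained. We determine the worst-case cost of this step. The model has two classes of comparable size, $n$ documents and $p$ binary predictors whose probabilities are bounded away from one, with $n\to\infty$ and $p/n\to\infty$. The signal has strength $L$ if the Bayes error is at most $e^{-L}/2$. Suppose that only the predictors seen in at least $k$ documents are kept. For fixed $k\ge2$, the minimax boundary for significance testing is $L\asymp p^{1-1/(2k)}/n$. For fixed $k\ge1$, the boundary for classification is $L\asymp(p/n)^{1-1/(2k+2)}$. On these boundaries we find the exact limiting power and error. If nothing is deleted, the boundaries are $p^{3/4}/n$ and $(p/n)^{3/4}$, again with exact constants. For growing cutoffs, up to a small multiple of $n$, we find both boundaries up to constant factors.

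AMS 2000 subject classifications: Primary 62H30; secondary 62H15, 62C20.

Keywords and phrases: Binary Predictor, Hypothesis Testing, Minimax Lower Bound, Naïve Bayes, Sharp Constant, Vocabulary Pruning.

## 1. INTRODUCTION

In text classification, a document is often coded as a binary vector with one entry for each word. An, Wang and Guo [1] proposed a test of whether any of these predictors is related to the class label, under a naïve Bayes (NB) model with dimension $p$ far above the sample size $n$. Their theory requires word probabilities bounded away from zero and one. Their Remark 1 recommends removing predictors of extreme frequency, on the grounds that they are nearly uninformative. Deleting rare words is also standard practice and has empirical support [12]. The optimality of the test is left open in [1].

The closest theoretical results concern unpruned data. Canonne, Diakonikolas, Kane and Stewart [3] showed that testing the equality of two binary product distributions, against total variation distance $\varepsilon$, takes of order $\max(p^{1/2}/\varepsilon^2,p^{3/4}/\varepsilon)$ observations. Bhattacharyya, Gayen, Kandasamy and Vinodchandran [2] gave upper bounds for the Hellinger distance and for larger alphabets. These results leave the constants unspecified. Sharp constants are known for the different problem of testing uniformity [6, 9]. For Gaussian predictors with identity covariance, the familiar scales of the squared distance between the class means are $p^{1/2}/n$ for testing and $(p/n)^{1/2}$ for classification [5, 8]. To our knowledge, the minimax effect of a frequency cutoff in the NB model has not been determined for either task.

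We ask how well any procedure can do once the rare words are gone, and we answer this exactly for every fixed cutoff $k$. Deleting the words seen once doubles the signal needed for testing. Each further increase in $k$ changes the exponent of $p$. Classification follows the same pattern, with $p/n$ in place of $p$ and $k+1$ in place of $k$. In the least favorable models, the usable information sits in the words that occur exactly $k$ times, all in one class. We also show that the test of [1] can be powerless in a model where a trained classifier is asymptotically perfect.

Several ideas come from earlier work. Hiding rare informative coordinates among uninformative ones of probability about $1/n$ is the device of [3, 11]. Statistics based on very low counts appear in [7, 10], and weights estimated from a separate subsample appear in [4]. The exact constants need two further ingredients. One is a pair of statistics whose means are nonnegative word by word. The other is a small group of words in the least favorable prior, which cancels the information that these statistics do not use.

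Section 2 gives the model, the statistics and the theorems. Section 3 contains three examples, and Section 4 is a short discussion. The proofs are in the Appendices.

## 2. METHODOLOGY

### 2.1 Model and notation

We condition on the labels. There are $n_y$ independent documents from class $y\in\{0,1\}$, and $n=n_0+n_1$. A document from class $y$ has a product law $P_y$ on $\{0,1\}^p$. Word $j$ is present with probability $a_j$ under $P_0$ and $b_j$ under $P_1$. Throughout, we assume that

$$
n\to\infty,\qquad p/n\to\infty,\qquad n_y/n\to\pi_y\in(0,1),\qquad 0\le a_j,b_j\le\alpha_{\max},\tag{1}
$$

where $\alpha_{\max}\in(0,1)$ is fixed. Thus we keep the upper bound on the probabilities imposed in [1] and drop the lower bound. The null hypothesis is that $a_j=b_j$ for every $j$.

The error of a classifier is the average of its two class-conditional error probabilities, including the randomness of the training data. The Bayes error is $e^{-\mathcal L}/2$, where

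$$
\mathcal L=-\log\sum_x\min\{P_0(x),P_1(x)\}=-\log\{1-\mathrm{TV}(P_0,P_1)\}.
$$

Let $\Theta(L)$ be the set of models with $\mathcal L\ge L$.

Let $U_j$ and $V_j$ count the documents of classes 0 and 1 that contain word $j$, and put $N_j=U_j+V_j$. A procedure has *cutoff $k$* if it uses only the labels and the indices and data columns of the words with $N_j\ge k$. A classifier also sees these coordinates of the new document. Procedures may be randomized.

Fix a level $\alpha\in(0,1)$. Let $\beta_k(L)$ be the maximin power over $\Theta(L)$ among level $\alpha$ tests with cutoff $k$. Let $R_k(L)$ be the minimax error over $\Theta(L)$ among classifiers with cutoff $k$. The following notation lets us treat the two tasks together.

| Task | Cutoff | $r$ | $m$ | $\rho=(p/n)m^{-1/(2r)}$ |
|---|---|---|---|---|
| Testing | $k\ge2$ | $k$ | $p$ | $p^{1-1/(2k)}/n$ |
| Classification | $k\ge1$ | $k+1$ | $p/n$ | $(p/n)^{1-1/(2k+2)}$ |

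When $k$ is fixed and $L/\rho\to\ell\in(0,\infty)$, we write

$$
\tau=\ell^{\,r}\left\{\frac{e^r(2r-1)^{2r-1}}{k!\,r^r(2r-2)^{2r-2}}\right\}^{1/2}.\tag{2}
$$

Finally, define

$$
q_n(u,v)=\binom{n_0}{u}\binom{n_1}{v}n^{-u-v},\qquad q(u,v)=\frac{\pi_0^u\pi_1^v}{u!\,v!},\qquad K_j=I(N_j=k)\frac{q(U_j,V_j)}{q_n(U_j,V_j)}.
$$

For fixed $k$, the ratio in $K_j$ tends to one. It serves as an exact bias correction.

### 2.2 Testing after pruning

Let $B\sim\mathrm{Bin}(k,\pi_0)$. The residuals of $I(B=k)$ and $I(B=0)$ after linear regression on $B$ are $f_0(B)$ and $f_1(B)$, where

$$
f_0(u)=I(u=k)-\pi_0^k-\pi_0^{k-1}(u-k\pi_0),\qquad
f_1(u)=I(u=0)-\pi_1^k+\pi_1^{k-1}(u-k\pi_0).
$$

Their covariance matrix $\Sigma$ has entries

$$
\Sigma_{yy}=\pi_y^k\{1-\pi_y^k-k\pi_y^{k-1}(1-\pi_y)\},\qquad \Sigma_{01}=(k-1)(\pi_0\pi_1)^k.
$$

Our main test statistics are $S_y=\sum_jK_jf_y(U_j)$ for $y=0,1$.

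Let $Z=(Z_0,Z_1)^\top\sim N(0,\Sigma)$, and let $\Sigma_y$ be column $y$ of $\Sigma$. Define

$$
\beta^*=\sup_\varphi\min_{y}E\varphi(Z+\tau\Sigma_y),
$$

where the supremum is over $\varphi:\mathbb R^2\to[0,1]$ with $E\varphi(Z)\le\alpha$.

**Theorem 2.1.** *Assume (1), fix $k\ge2$, and let $nL/p^{1-1/(2k)}\to\ell\in(0,\infty)$. Then $\beta_k(L)\to\beta^*$.*

The proof is given in Appendix B. Put $\sigma^2=\min_y\Sigma_{yy}$, and let $\Phi$ be the standard normal distribution function. Bonferroni's inequality and the Neyman–Pearson lemma give

$$
\Phi\{\tau\sigma-\Phi^{-1}(1-\alpha/2)\}\le\beta^*\le\Phi\{\tau\sigma-\Phi^{-1}(1-\alpha)\}.
$$

For $k=2$ we have $f_0=f_1$, and the second inequality is an equality. By monotonicity in $L$, the maximin power tends to $\alpha$ if $L/\rho\to0$ and to one if $L/\rho\to\infty$.

### 2.3 Classification after pruning

For classification we use $g_0(u)=I(u=k)-\pi_0^k$ and $g_1(u)=\pi_1^k-I(u=0)$. The corresponding scores of a new document $x$ are

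$$
s_y(x)=\sum_jK_jg_y(U_j)x_j.
$$

For this task, $\Sigma$ denotes the covariance matrix of $g_0(B)$ and $g_1(B)$. Thus $\Sigma_{yy}=\pi_y^k(1-\pi_y^k)$ and $\Sigma_{01}=(\pi_0\pi_1)^k$.

**Theorem 2.2.** *Assume (1), fix $k\ge1$, and let $L/(p/n)^{1-1/(2k+2)}\to\ell\in(0,\infty)$. Then, with $r=k+1$ in (2),*

$$
R_k(L)\to\Phi\Big(-\frac{\tau}{2}\min_y\sqrt{\pi_y^k(1-\pi_y^k)}\Big).
$$

*The limit is attained by a classifier that does not depend on $L$.*

The proof is given in Appendix B. In both theorems, the optimal procedure also uses an auxiliary statistic for models whose signal lies in frequent words. That statistic does not affect the constants.

### 2.4 The unpruned problem

Keeping every word gives no better exponent than the smallest cutoffs above. It gains exactly a factor of two in $L$.

**Theorem 2.3.** *Assume (1), and let $\ell\in(0,\infty)$.*

*(i) If $nL/p^{3/4}\to\ell$, then $\beta_0(L)$, $\beta_1(L)$ and $\beta_2(2L)$ all converge to*

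$$
\Phi\big\{e\sqrt{27/2}\;\pi_0\pi_1\ell^2-\Phi^{-1}(1-\alpha)\big\}.
$$

*(ii) If $L/(p/n)^{3/4}\to\ell$, then $R_0(L)$ and $R_1(2L)$ both converge to*

$$
\Phi\big(-e\sqrt{27\pi_0\pi_1}\;\ell^2/2\big).
$$

The proof is given in Appendix C. Since cutoff zero imposes no restriction, these are the exact limits over all tests and all classifiers.

### 2.5 Growing cutoffs

A cutoff is often set as a fraction of the corpus, so we also let $k$ grow.

**Theorem 2.4.** *Assume (1). There are positive constants $c_0,c_1,c_2$, depending only on $\pi_0$ and $\alpha_{\max}$, such that the following holds whenever $k\to\infty$ and $k\le c_0n$. With $\rho$ as defined for each task,*

$$
\beta_k(c_1k\rho)\to\alpha,\qquad \beta_k(c_2k\rho)\to1,\qquad R_k(c_1k\rho)\to1/2,\qquad R_k(c_2k\rho)\to0.
$$

The proof is given in Appendix D. Once $k\ge\log p$, both boundaries are of order $kp/n$, so testing is no longer easier than classification in order of magnitude. If $k\asymp n$ and $\log p=O(n)$, both are of order $p$. This is the largest possible order of $\mathcal L$.

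## 3. EXAMPLES

**Example 1.** Let $n_0=n_1$, and fix a total variation distance $\varepsilon\in(0,1)$ and a target power $\beta\in(\alpha,1)$. By Theorem 2.3, the sample size needed without pruning satisfies

$$
n_0\sim\left\{\frac{\Phi^{-1}(1-\alpha)+\Phi^{-1}(\beta)}{e\sqrt{27/2}}\right\}^{1/2}\frac{p^{3/4}}{\log\{1/(1-\varepsilon)\}}.
$$

This supplies the constant in the rate of [3], for probabilities bounded away from one. With cutoff 3, the sample size needed is of order $p^{5/6}$. With cutoff 5, it is of order $p^{9/10}$.

**Example 2.** Let $p=n^2$ and $L=n^{0.77}$. The classification boundary with cutoff 1 is $n^{3/4}$, so one classifier has error tending to zero uniformly over $\Theta(L)$. The testing boundary with cutoff 5 is $n^{4/5}$. Hence, once the words seen fewer than five times are deleted, no test has limiting worst-case power above its level.

**Example 3.** The statistic of [1] is $T_f=\sum_jT_j/\widehat D$, where

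$$
T_j=\Big(\frac{U_j}{n_0}-\frac{V_j}{n_1}\Big)^2-\frac{N_j(n-N_j)}{n_0n_1(n-1)},\qquad
\widehat D^2=2\Big(\frac1{n_0}+\frac1{n_1}\Big)^2\sum_j\frac{N_j^2(n-N_j)^2}{n^4}.
$$

If it is computed after pruning, our lower bounds apply to it. If it is computed from all words, it is far from minimax.

**Proposition 3.1.** *Assume (1) and $L=o(p^{3/4}/n^{1/2})$. There are models in $\Theta(L)$ under which $T_f\to_dN(0,1)$.*

The proof is given in Appendix E. Taking $L=p^{3/4}/n^{5/8}$ gives models in which $T_f$ rejects with probability tending to $\alpha$, while the classifier of Theorem 2.2 with $k=1$ has error tending to zero.

## 4. DISCUSSION

A single rare word says little about the label, but rare words together can carry all the information. We have measured the resulting cost of a frequency cutoff. The results are asymptotic and concern the worst case, so they do not contradict the good performance of pruning on particular corpora. For growing cutoffs we have not found the exact constants. Class proportions that tend to zero are also outside our theorems.

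## APPENDIX A. PRELIMINARY RESULTS

Below, $n$ is large, and $c,C$ are positive constants depending only on $\pi_0$, $\alpha_{\max}$ and, when it is fixed, $k$. We omit the index $j$ when discussing one word. Put

$$
\xi=\frac{na}{1-a},\quad \zeta=\frac{nb}{1-b},\quad \delta=\xi-\zeta,\quad z=\pi_0\xi+\pi_1\zeta,\quad Q=(1-a)^{n_0}(1-b)^{n_1}.
$$

Then $|\delta|\le Cz$, $n(a+b)\asymp z$, and

$$
P(U=u,V=v)=Q\,q_n(u,v)\xi^u\zeta^v,\qquad n(a-b)=(1-a)(1-b)\delta.\tag{3}
$$

Let $\omega=Q$ for testing and $\omega=Q(1-a)(1-b)$ for classification. Let $\widetilde Q$ be any of $Q$, $Q(1-a)$, $Q(1-b)$ and $\omega$. For every fixed $d$,

$$
\sup_{\xi,\zeta\ge0}(1+z)^d\,|\widetilde Q-e^{-z}|\to0.\tag{4}
$$

Indeed, $1-a=(1+\xi/n)^{-1}$, and similarly for $b$, so the convergence is uniform on compact sets. The binomial theorem gives $Q\le C_d(1+z)^{-d-1}$, which controls the tails.

The *gap* of a score is its expectation for a new document from $P_0$ minus its expectation for one from $P_1$. Let $\mu_y$ be $ES_y$ for testing and the gap of $s_y$ for classification. We write $\delta_+$ and $\delta_-$ for the positive and negative parts of $\delta$.

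**Lemma A.1.** *We have $\mu_y=m(p\,k!)^{-1}\sum_j\omega_jF_y(\xi_j,\zeta_j)$, where $F_y$ vanishes when $\delta=0$ and*

$$
F_y\ge\Sigma_{0y}\delta_+^r+\Sigma_{1y}\delta_-^r.
$$

*For fixed $k$, we also have $cz^{r-2}\delta^2\le F_y\le Cz^{r-2}\delta^2$.*

*Proof.* By symmetry, take $y=0$. Note that $\xi-z=\pi_1\delta$. For testing, (3) and the binomial theorem give the formula for $\mu_0$ with

$$
F_0=\pi_0^k\{\xi^k-z^k-kz^{k-1}(\xi-z)\}
=k(k-1)\pi_0^k\pi_1^2\delta^2\int_0^1(1-t)\{(1-t)z+t\xi\}^{r-2}dt.
$$

For classification, they give it with

$$
F_0=\pi_0^k\delta(\xi^k-z^k)=k\pi_0^k\pi_1\delta^2\int_0^1\{(1-t)z+t\xi\}^{r-2}dt.
$$

The two-sided bound follows from the integrals. They also show that $F_0$ does not increase when $\min(\xi,\zeta)$ is subtracted from both arguments. Finally, $F_0$ is homogeneous of degree $r$, with $F_0(1,0)=\Sigma_{00}$ and $F_0(0,1)=\Sigma_{10}$. ∎

We next separate rare words from frequent ones. Let $\eta=1/\log(p/n)$, and define

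$$
J=\{j:z_j\le\eta\},\quad\Gamma=\eta^{-k-3}\qquad\text{if $k$ is fixed},
$$

$$
J=\{j:z_j\le C_1k\},\quad\Gamma=k\qquad\text{if }k\to\infty.
$$

The constant $C_1$ is chosen in the proof of Lemma A.3. Put

$$
A_\pm=\sum_{j\in J}(\delta_j)_\pm,\qquad H=\sum_{j\notin J}\delta_j^2/z_j.
$$

**Lemma A.2.** *We have $\mathcal L\le\max(A_+,A_-)/n+C\{H/n+(H/n)^{1/2}\}$.*

*Proof.* The overlap $\sum_x\min\{P_0(x),P_1(x)\}$ is at least the product of the overlaps on $J$ and on its complement.

On $J$, let $t_j=\min(a_j,b_j)$. Consider the product laws with parameters $a_j'=(a_j-t_j)/(1-t_j)$ and $b_j'=(b_j-t_j)/(1-t_j)$. Setting each coordinate to one independently with probability $t_j$ turns them into the original laws, and cannot decrease the overlap. Moreover,

$$
(1-a_j')^{-1}\le1+(\delta_j)_+/n,\qquad (1-b_j')^{-1}\le1+(\delta_j)_-/n.
$$

The masses at the zero vector therefore show that the overlap on $J$ is at least $\exp\{-\max(A_+,A_-)/n\}$.

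Off $J$, each coordinate has Hellinger affinity at least $1-\alpha_{\max}$ and at least $1-C\delta_j^2/(nz_j)$. The product of the affinities is thus $e^{-t}$ with $t\le CH/n$. By Le Cam's inequality, the overlap is at least $1-(1-e^{-2t})^{1/2}\ge e^{-2t-\sqrt{2t}}$. ∎

**Lemma A.3.** *There are a test and a score, both with cutoff $k$, with the following properties. The size of the test tends to zero. Along any sequence of models with $H\ge\Gamma p/\sqrt m$, the test has power tending to one (for $m=p$), and the best threshold rule for the score has error tending to zero (for $m=p/n$).*

*Proof.* Form three disjoint subsamples, each with $\lfloor n_y/3\rfloor$ documents from class $y$. Let $D_j$ and $D_j'$ be $n$ times the difference of the class frequencies of word $j$ in the first two. Let $N_j''$ be its count in the third. Define

$$
W_j=\frac{I(N_j''\ge k)}{1+N_j''},\qquad T^*=\sum_jW_jD_jD_j',\qquad s^*(x)=\sum_jW_jD_jx_j.
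$$

These use only retained words. Write $d_j=ED_j=n(a_j-b_j)$ and $G=\sum_jW_jd_j^2$.

We have $\mathrm{var}(D_j)\le Cz_j$. A binomial variable $B'$ satisfies $E(1+B')^{-2}\le2/(EB')^2$, so $EW_j^2\le C(1+z_j)^{-2}$. Hence

$$
E\sum_jW_j^2z_j(z_j+\delta_j^2)\le C(kp+H).
$$

Conditioning on the $W_j$ shows that $T^*$ and $\sum_jW_jD_jd_j$ both equal $G+O_p\{(kp+H)^{1/2}\}$. Given the training data, the gap of $s^*$ is $n^{-1}\sum_jW_jD_jd_j$. Its variance in either class is at most $Cn^{-1}\sum_jW_j^2D_j^2z_j=O_p\{(kp+H)/n\}$.

To bound $G$ from below, let $\mathcal E_j=\{k\le N_j''\le k+2EN_j''\}$. Choose $C_1$, independently of $k$, so that $z_j>C_1k$ implies $EN_j''\ge8k$. For such words, Chebyshev's inequality gives $P(\mathcal E_j^c)\le\min(1/2,C/z_j)$. If $k$ is fixed and $\eta<z_j\le C_1k$, then $P(\mathcal E_j)\ge P(N_j''=k)\ge c\eta^k$, and $P(\mathcal E_j^c)\le C/z_j$ holds trivially.

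It follows that $\sum_{j\notin J}I(\mathcal E_j)\delta_j^2/z_j$ has variance at most $CH$. Its mean is at least $c\eta^kH$ for fixed $k$ and at least $H/2$ for growing $k$. On $\mathcal E_j$, the weight $W_j$ is at least $c\eta/z_j$ and $c/z_j$, respectively. Since $H\ge\sqrt p$, we obtain $G\ge c\epsilon H$ with probability tending to one. Here $\epsilon=\eta^{k+1}$ for fixed $k$ and $\epsilon=1$ for growing $k$.

The assumption $H\ge\Gamma p/\sqrt m$ implies

$$
\frac{\epsilon H}{\{(p/m)(kp+H)\}^{1/2}}\ge c\,\epsilon\min\big(\Gamma/\sqrt k,\ m^{1/4}\big)\to\infty.
$$

Chebyshev's inequality now proves the claim for $s^*$. The test rejects when $T^*$ exceeds $\sqrt p/\eta$ for fixed $k$, or $k^{3/4}\sqrt p$ for growing $k$. These thresholds are $o(\epsilon H)$, so the power tends to one. Under the null hypothesis, $T^*=O_p(\sqrt{kp})$ uniformly, so the size tends to zero. ∎

**Combining procedures.** We combine finitely many tests by rejecting when any of them rejects. A test of size $\alpha+o(1)$ becomes a level $\alpha$ test when its rejection probability is multiplied by $1-o(1)$.

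To combine finitely many scores, hold out $\lceil\sqrt n\rceil$ documents from each class and compute the scores from the rest. Then choose the score, sign and threshold with the smallest held-out error. By the Dvoretzky–Kiefer–Wolfowitz inequality, the resulting error is within $o(1)$ of that of the best choice. A word seen $k$ times in the reduced sample is retained in the full sample, so the cutoff is respected. The reduction changes $\rho$ by a factor $1+o(1)$, and we ignore it in the notation.

For the upper bounds, it therefore suffices to take an arbitrary sequence of models in $\Theta(L)$ and show that some component performs as claimed. We may pass to subsequences freely.

## APPENDIX B. PROOF OF THEOREMS 2.1 AND 2.2

The proof has five steps.

**First step: the Gaussian problem.** The likelihood ratio of $Z+\tau\Sigma_y$ with respect to $Z$ is

$$
\Lambda_y=\exp(\tau Z_y-\tau^2\Sigma_{yy}/2).
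$$

The pairs of powers of level $\alpha$ tests form a compact convex set. By the minimax theorem, a maximin test is most powerful against some mixture $\Lambda=t\Lambda_0+(1-t)\Lambda_1$, and its power against this mixture is $\beta^*$.

The function $\Lambda(Z)$ is nondecreasing in both coordinates. It is strictly increasing in the direction $\Sigma_0$, so its law is continuous. By the Neyman–Pearson lemma, the maximin test is $I(\Lambda>c^*)$ for some $c^*$, and

$$
P(\Lambda>c^*)=\alpha,\qquad \beta^*=c^*\alpha+E(\Lambda-c^*)_+.\tag{5}
$$

Let $S=(S_0,S_1)^\top$ and $\widehat N=\sum_jI(N_j=k)$. With an independent $Z'\sim N(0,\Sigma)$, put

$$
\widehat Z=\frac{S+p^{1/4}Z'}{(\widehat N+p^{1/2})^{1/2}}.
$$

Our test rejects if $\Lambda(\widehat Z)>c^*$ or if the test of Lemma A.3 rejects. Our classifier combines $s_0$, $s_1$ and $s^*$.

Under the null hypothesis, $S$ is a sum of independent, bounded, centered terms with covariance $\{\Sigma+o(1)\}E\widehat N$. Also, $\mathrm{var}(\widehat N)\le E\widehat N$. If $E\widehat N=o(\sqrt p)$, then $S$ is negligible. If $E\widehat N\ge c\sqrt p$, the central limit theorem applies to $S$. Thus $\widehat Z\to_dZ$ along every null sequence, and the size tends to $\alpha$.

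**Second step: the upper bounds.** By Lemma A.3, we may assume that $H<\Gamma p/\sqrt m$. Since $r\ge2$,

$$
\frac{H/n}{\rho}\le\Gamma m^{-1/4}\to0,\qquad \frac{(H/n)^{1/2}}{\rho}\le(\Gamma n/p)^{1/2}\to0.
$$

By Lemma A.2 and symmetry between the classes, we may then assume that

$$
A_+\ge\{\ell-o(1)\}\,p\,m^{-1/(2r)}.\tag{6}
$$

Let $\psi(z)=(z/r)^re^{r-z}$, which lies in $[0,1]$. Pass to a subsequence on which $p^{-1}\sum_j\psi(z_j)\to\bar\psi$. Uniformly on $J$, we have $\psi(z_j)\to0$ and $\omega_j\to1$. In particular, $\limsup|J|/p\le1-\bar\psi$. Hölder's inequality gives $\sum_{j\in J}(\delta_j)_+^r\ge A_+^r/|J|^{r-1}$, so Lemma A.1 yields

$$
\liminf\frac{\mu_y}{\sqrt m}\ge\frac{\Sigma_{0y}\,\ell^r}{k!\,(1-\bar\psi)^{r-1}},\qquad y=0,1.\tag{7}
$$

The right side is read as infinity when $\bar\psi=1$.

By (3) and (4), the variances of $S_y$ and of $s_y$ in either class are $O(m)$. Suppose first that $p^{-1}\sum_je^{-z_j}z_j^{r-2}\delta_j^2$ is bounded away from zero. Then $\mu_y/m$ is bounded away from zero by Lemma A.1 and (4). The power tends to one and the error tends to zero.

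We may therefore assume that this average tends to zero. For $u+v=r$, we have $|\xi^u\zeta^v-z^r|\le Cz^{r-1}|\delta|$. The Cauchy–Schwarz inequality and (4) give

$$
p^{-1}\sum_j\widetilde Q_j\xi_j^u\zeta_j^v\to r^re^{-r}\bar\psi.
$$

Put $\nu=r^re^{-r}\bar\psi/k!$, and note that $k!\,q(u,k-u)=P(B=u)$. The squared means of the summands total $o(m)$. For testing this follows from Lemma A.1, and for classification each mean is $O(1/n)$. Hence, for testing,

$$
\mathrm{cov}(S)/m\to\nu\Sigma,\qquad \widehat N/m\to_p\nu.
$$

For classification, $\mathrm{var}(s_y)/m\to\nu\Sigma_{yy}$ in either class.

If $\bar\psi=0$, the standard deviations and the denominator of $\widehat Z$ are $o_p(\sqrt m)$. Then (7) again gives power tending to one and error tending to zero.

If $\bar\psi>0$, the central limit theorem applies, because the summands are independent and bounded. We also have

$$
\bar\psi(1-\bar\psi)^{2r-2}\le\frac{(2r-2)^{2r-2}}{(2r-1)^{2r-1}}.
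$$

Together with (7), this gives $\liminf\mu_y/(m\nu)^{1/2}\ge\tau\Sigma_{0y}$. Since the rejection region is increasing, the power is at least $\beta^*-o(1)$. Thresholding $s_0$ midway between its two means gives error at most $\Phi(-\tau\Sigma_{00}^{1/2}/2)+o(1)$. This proves both upper bounds.

**Third step: the least favorable priors.** Put

$$
w=\frac{2r-2}{2r-1},\qquad \lambda=\frac{(1+\eta)nL}{wp},\qquad M=\eta^{-2},\qquad \epsilon=\frac{w}{\eta M^{r-1}}.
$$

Then $\lambda\sim(\ell/w)m^{-1/(2r)}$, $\epsilon\le\eta$, and $M^d\lambda\to0$ for every fixed $d$. Let

$$
f(u)=I(u=r)-\pi_0^r-\pi_0^{r-1}(u-r\pi_0).
$$

For testing, $f=f_0$. For classification, $f(u+1)-f(u)=g_0(u)$ when $0\le u\le k$. Since $I(u=r)-f(u)$ is affine in $u$, it equals $u\gamma_0+(r-u)\gamma_1$ for some constants $\gamma_0,\gamma_1$.

Draw the pairs $(\xi_j,\zeta_j)$ independently from one of the following priors.

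| Probability | Null prior $\Pi$ | Alternative prior $\Pi_0$ |
|---|---|---|
| $1-w-\eta$ | $(r,r)$ | $(r,r)$ |
| $w$ | $(0,0)$ | $(\lambda,0)$ |
| $\eta$ | $(M\lambda,M\lambda)$ | $\big((M-\epsilon\gamma_0)\lambda,\ (M-\epsilon\gamma_1)\lambda\big)$ |

The first row supplies noise and the second supplies signal. The third cancels the affine part of the signal. Define $\Pi_1$ by exchanging the roles of the classes. Its null prior is the same $\Pi$.

Under $\Pi_0$, at least $(1-\eta/2)wp$ words are of type $(\lambda,0)$ with probability tending to one. These words never occur in class 1. On this event,

$$
\mathcal L\ge(1-\eta/2)wp\log(1+\lambda/n)\ge L.
$$

Let $\Delta$ denote expectation under $\Pi_0$ minus expectation under $\Pi$. We claim that, uniformly over $u+v\ge r$,

$$
\begin{aligned}
\Delta(\widetilde Q\xi^u\zeta^v)&=w\lambda^rr^{u+v-r}\{I(u+v=r)f(u)+o(1)\},\\
E(\widetilde Q\xi^u\zeta^v)&=r^{u+v}\{(1-w)e^{-r}+o(1)\},
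\end{aligned}\tag{8}
$$

where the second line holds under either prior.

In the last two rows of the table, $\xi,\zeta\le2M\lambda$ and $\widetilde Q=1+O(M\lambda)$. Moreover, $(M\lambda)^{r+1}=o(\lambda^r)$. These facts prove the second line, and the first line when $u+v>r$. When $u+v=r$, they allow us to replace $\widetilde Q$ by one. The second row then contributes $w\lambda^rI(u=r)$. The third contributes

$$
\eta\lambda^r\{-\epsilon M^{r-1}(u\gamma_0+v\gamma_1)+O(\epsilon^2M^{r-2})\}=-w\lambda^r\{u\gamma_0+v\gamma_1+o(1)\}.
$$

This proves (8). Put $\theta=w\lambda^r/\{(1-w)e^{-r}r^r\}$. By (2),

$$
m\theta^2(1-w)e^{-r}r^r/k!\to\tau^2.\tag{9}
$$

**Fourth step: the lower bound for testing.** By sufficiency, the observation for one word is $(U,V)$ if $N\ge k$, and a symbol $*$ otherwise. Under each prior, these observations are independent and identically distributed. Let $1+h_y$ be their likelihood ratio under $\Pi_y$ with respect to $\Pi$. By (3) and (8), uniformly over the retained outcomes,

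$$
h_y=\theta\{I(N=k)f_y(U)+o(1)\}.
$$

Also $h_y(*)=o(\theta)$, because $Eh_y=0$, $Ef_y(B)=0$ and $P(*)\ge c$. Thus $\sup|h_y|\to0$, and (9) gives $pE(h_yh_{y'})\to\tau^2\Sigma_{yy'}$.

Taylor's formula and the central limit theorem show that the two full likelihood ratios converge jointly in distribution to $(\Lambda_0,\Lambda_1)$. They and their limits have mean one, so they are uniformly integrable. Let $\Lambda^{(n)}$ be their mixture with the weights of the first step. By (5), every level $\alpha$ test $\varphi$ satisfies

$$
E\varphi\Lambda^{(n)}\le c^*\alpha+E(\Lambda^{(n)}-c^*)_+\to\beta^*.
$$

Both alternative priors give $\Theta(L)$ probability tending to one. Hence $\limsup\beta_k(L)\le\beta^*$.

**Fifth step: the lower bound for classification.** Draw the model from $\Pi_0$ and the new label uniformly. The observation for one word is $(U,V,X)$ or $*$, where $X$ is its entry in the new document. Under labels 0 and 1, the outcome $(u,v,1)$ has respective probabilities

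$$
n^{-1}q_n(u,v)E\{Q(1-a)\xi^{u+1}\zeta^v\},\qquad n^{-1}q_n(u,v)E\{Q(1-b)\xi^u\zeta^{v+1}\}.
$$

These would be equal under $\Pi$. Let $1+h$ be the likelihood ratio of label 0 with respect to label 1. By (8), uniformly over the retained outcomes with $X=1$,

$$
h=\theta\{I(N=k)g_0(U)+o(1)\}.
$$

For $X=0$, the difference of the two probabilities changes sign, while the probabilities are at least $cn$ times larger. Thus $h=O(\theta/n)$ there. Finally, $h(*)=0$.

It follows that $\sup|h|\to0$ and, by (9), $pEh^2\to\tau^2\Sigma_{00}$. The full likelihood ratio converges in distribution to $\Lambda_0$. The smallest average error therefore tends to

$$
\tfrac12E\min(\Lambda_0,1)=\Phi(-\tau\Sigma_{00}^{1/2}/2).
$$

The prior $\Pi_1$ gives the same bound with $\Sigma_{11}$. This completes the proof.

## APPENDIX C. PROOF OF THEOREM 2.3

The limits of $\beta_2(2L)$ and $R_1(2L)$ follow by evaluating (2). Also $\beta_0=\beta_1$, because the columns deleted at cutoff one are known to be zero. We use the notation for $r=2$, so $k=2$ for testing and $k=1$ for classification. All entries of $\Sigma$ are then equal, and $F_y=\Sigma_{00}\delta^2$.

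**First step: the upper bounds.** We add one component to each procedure. By (3), for any polynomial $\sum c_{uv}\xi^u\zeta^v$, the bounded variable $c_{UV}/q_n(U,V)$ has mean $Q$ times that polynomial. Put

$$
\phi_j=\omega_j(1-z_j/2),\qquad \mathcal I=\sum_j\phi_j\delta_j.
$$

For testing, the polynomial $\delta(1-z/2)$ gives a sum with mean $\mathcal I$ and variance $O(p)$. We also reject when its absolute value exceeds $p^{2/3}$, which adds $o(1)$ to the size. For classification, the polynomial $1-z/2$ gives the coefficients of a linear score with gap $\mathcal I/n$ and variance $O(m)$.

These components succeed with probability tending to one if $|\mathcal I|/(pm^{-1/4})$ is bounded away from zero. We may therefore assume both (6) and $\mathcal I=o(pm^{-1/4})$. Since $\phi_j\to1$ uniformly on $J$,

$$
\sum_j|\phi_j\delta_j|=2\sum_j(\phi_j\delta_j)_+-\mathcal I\ge\{2\ell-o(1)\}pm^{-1/4}.
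$$

The quadratic $(1-z/2)^2+e^2z^2/4$ is the Hermite interpolant of $e^z$ at the nodes $0,2,2$. The remainder is a positive multiple of $z(z-2)^2$. Hence $e^{-z}(1-z/2)^2\le1-\psi(z)$ for $z\ge0$. By the Cauchy–Schwarz inequality and (4),

$$
\Big(\sum_j|\phi_j\delta_j|\Big)^2\le p\{1-\bar\psi+o(1)\}\sum_j\omega_j\delta_j^2.
$$

The last two displays give (7) with $2\ell$ in place of $\ell$. The rest of the second step of Appendix B applies unchanged.

**Second step: the lower bounds.** Keep $w=2/3$, $M$, $\epsilon$ and $f$ as in Appendix B, and double $\lambda$. The functions $(-1)^u/4$ and $f(u)$ both have second difference one on $\{0,1,2\}$. We can therefore redefine $\gamma_0,\gamma_1$ by

$$
u\gamma_0+(2-u)\gamma_1=(-1)^u/4-f(u).
$$

Both priors now put mass $1-w-2\eta$ on $(2,2)$, and both keep the third row of the table. The null prior puts mass $w$ on $(\lambda/2,\lambda/2)$. The alternative prior puts masses $w_0$ and $w_1$ on $(\lambda,0)$ and $(0,\lambda)$. All remaining mass goes to $(0,0)$.

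Choose $w_0,w_1$ so that $\Delta(Q\xi)=\Delta(Q\zeta)=0$. These are two separate linear equations of the form

$$
w_y\lambda\{1+O(\lambda)\}=w\lambda/2+\eta\epsilon\gamma_y\lambda+O(M^2\lambda^2).
$$

Thus $w_y=w/2+O(\eta^2)$. The priors are well defined, and $\mathcal L\ge L$ with probability tending to one, as before. For $u+v=2$, the new atoms contribute $w\lambda^2\{(-1)^u/4+o(1)\}$ to $\Delta(\xi^u\zeta^v)$. So (8) still holds, and (9) holds with $2\ell$ in place of $\ell$.

For testing, the outcomes with $N=1$ have likelihood ratio exactly one, and $N=0$ plays the role of $*$. The fourth step of Appendix B applies with this single alternative prior, since $\Lambda_0=\Lambda_1$.

For classification, the new outcomes are $(0,0,0)$ and $(0,0,1)$. Under the alternative prior, $E(Q\delta)=0$ and $E(|\delta|z)=O(\lambda^2)$. The probability of each new outcome therefore differs between the labels by

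$$
n^{-1}|E\{Q(1-a)(1-b)\delta\}|=O(\lambda^2/n^2).
$$

Each has probability at least $c/n$. Hence $h=O(\lambda^2/n)$ on these outcomes, and they add $o(1)$ to $pEh^2$. The fifth step of Appendix B completes the proof.

## APPENDIX D. PROOF OF THEOREM 2.4

All constants here are independent of $k$. Take $c_0\le\min(\alpha_{\max},\pi_0/4,\pi_1/4)$.

**First step: the lower bounds.** Let $c_1=1/10$ and $\lambda=3c_1km^{-1/(2r)}$. The alternative prior gives probability $1/2$ to each of $(k,k)$ and $(\lambda,0)$. The null prior replaces $(\lambda,0)$ by $(0,0)$. Under the alternative, $\mathcal L\ge0.45\,p\log(1+\lambda/n)\ge c_1k\rho$ with probability tending to one.

At $(k,k)$ we have $Q\ge e^{-k}$. Put

$$
h^*=e^k(\lambda/k)^r\le(3ec_1)^km^{-1/2},
$$

and define the one-word likelihood ratios $1+h$ as in Appendix B.

For testing, (3) gives $0\le h\le h^*$ on the retained outcomes. Since $P(*)\ge1/2$, we also have $|h(*)|\le h^*$. For classification, $|h|\le2h^*$ when $X=1$, an event of probability at most $k/n$. Otherwise $|h|\le2h^*k/n$.

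In both cases, $pEh^2\le8k(3ec_1)^{2k}\to0$. The chi-square divergence $(1+Eh^2)^p-1$ tends to zero, which proves both lower bounds.

**Second step: the upper bounds.** By Lemma A.3, we may assume that $H<kp/\sqrt m$. Then $H/n$ and $(H/n)^{1/2}$ are at most $k\rho$. Lemma A.2 gives

$$
\max(A_+,A_-)\ge(c_2-C)\,kp\,m^{-1/(2r)}.
$$

On $J$ we have $\omega_j\ge e^{-Cz_j}\ge c^k$. Every entry of $\Sigma$ is at least $(\pi_0\pi_1)^k$, and $k!\le k^r$. For $c_2\ge C+1$, Lemma A.1 and Hölder's inequality give

$$
\mu_0\ge\{c(c_2-C)\}^k\sqrt m.
$$

Next, $K_j\le2^k$, $|f_0|\le k+2$ and $|g_0|\le1$. Chebyshev's inequality gives $z_jP(N_j=k)\le Ck$. So $S_0$, and $s_0$ in either class, have standard deviation at most $C_2^k\sqrt m$ for some constant $C_2$.

Choose $c_2$ so that $\mu_0\ge(3C_2)^k\sqrt m$. Reject when $S_0>(2C_2)^k\sqrt m$, and threshold $s_0$ midway between its means. Since $ES_0=0$ under the null hypothesis, all error probabilities tend to zero by Chebyshev's inequality. Finally, $k\rho\le c_0p$, so decreasing $c_0$ ensures that $\Theta(c_2k\rho)$ is nonempty. This completes the proof.

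## APPENDIX E. PROOF OF PROPOSITION 3.1

Let $t=L/\lfloor p/4\rfloor=o(p^{-1/4}n^{-1/2})$. Give $\lfloor p/4\rfloor$ words the probabilities $(a,b)=(t,0)$, and as many words the probabilities $(0,t)$. Give the others $a=b=\alpha_{\max}$. Then $\mathcal L\ge-\lfloor p/4\rfloor\log(1-t)\ge L$.

For the two informative types, direct calculation gives $ET_j=\pm t(1/n_0-1/n_1)+O(t^2)$, with opposite signs. Their total mean is $O(pt^2)=o(\sqrt p/n)$. Since $|T_j|\le CN_j^2/n^2$, their total variance is at most

$$
Cp\,n^{-4}(nt+n^4t^4)=o(p/n^2).
$$

They contribute $O_p(pt/n^2)=o_p(p/n^2)$ to $\widehat D^2$.

For the other $p'\ge p/2$ words, the variables $nT_j$ are independent, identically distributed and centered, with bounded fourth moments. They converge in distribution to $v_0(\chi_1^2-1)$, where $v_0=\alpha_{\max}(1-\alpha_{\max})/(\pi_0\pi_1)$. Their variance therefore tends to $2v_0^2$. The law of large numbers gives $n^2\widehat D^2/p'\to_p2v_0^2$. Lyapunov's theorem now yields $T_f\to_dN(0,1)$. This completes the proof.
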